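# A Finite Width Theory of Quantized Deep Networks: The Quantization-Width-Depth Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing the activations of a deep network limits how far the similarity of two inputs can travel through it. Blumenfeld, Gilboa and Soudry studied this limit at infinite width. For evenly spaced activations with $N$ levels, they obtained the numerical law $L_{\max}\propto N^{1.82}$. We determine the maximal depth of signal propagation at finite width $n$ in bias-free Gaussian networks, optimized over all odd $N$-level activations and all weight variances. For inputs with correlation $\pm c$, the sign can be detected in the hidden states up to depth

$$L_{\max}\asymp N^2\log\Big(1+\frac{nc^2}{N^2}\Big),$$

and no test detects it reliably beyond this depth. This holds with absolute constants, for every $N$, whenever $c$ is small and $nc^2$ is large. For any fixed $c\in(0,1)$ and $n\gg N^2\gg1$ we obtain the sharp form $L_{\max}\sim \frac{N^2}{\sqrt3\pi}\log\frac{n}{N^2}$.

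## 1 Introduction

A hidden layer with $n$ neurons and $N$ activation levels occupies $n\log_2N$ bits. When memory is scarce, width and precision compete for these bits, and both limit the depth. Rounding shrinks the correlation between two inputs at every layer, while finite width adds noise to it.

Blumenfeld, Gilboa and Soudry [1] quantified the first effect. For symmetric, evenly spaced staircases without biases, they computed the mean field depth scale $\xi$ numerically and fitted $\xi\approx\frac12(N+1)^{1.82}$. Multiplying by an empirical factor of about $6$ gave their maximal depth. The mean field calculation cannot supply such a factor. At infinite width the correlation decays but never vanishes, so the calculation gives a rate of decay and no depth at which the signal is lost.

We treat both effects together, in the same architecture. Our results are as follows.

- We prove matching upper and lower bounds on the maximal depth, uniformly in $N$ and $n$ (Theorem 1). The upper bound covers all odd activations and weight variances, which may change between layers, and every test on the last hidden layer.
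- For $n\gg N^2$, we locate the maximal depth up to an additive $O(N^2)$ and give an initialization that attains it. For $N^2\gg n$ and weakly correlated inputs, further precision improves it by at most a constant factor (Corollary 1).
- We show that evenly spaced staircases lose a factor of order at least $\log N$ in wide networks, and that $B$ bits per layer support a depth of order exactly $B/\log B$ (Section 5).

Like the theory in [1], these results concern networks at initialization.

## 2 Related work

The mean field approach to signal propagation was developed in [2, 3] and applied to quantized activations in [1]. Hermite expansions of the correlation map appear in [4]. They are used in [5] to prove global exponential convergence at infinite width, at a rate controlled by the linear coefficient of the activation.

At finite width, the two-input Markov chain of sign networks has been used to study learnability [6] and noise sensitivity [7, 8]. Cutoff in depth was observed in [9], and [10] proves cutoff results for single trajectories, including absorption of rounded networks at zero. The diffusion of correlations at depth proportional to width is described in [11]. Closest in spirit to our regime $N^2\gg n$ is [12], which fits simulations of tanh networks by a Gaussian channel with signal-to-noise ratio proportional to $n/L$. Recovery of the input with known weights [13] and the precision needed by trained networks [14] are different questions. We know of no earlier bound on the depth that is sharp jointly in $N$ and $n$.

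Our proofs use classical quantization theory [15, 16], hypercontractivity [19] and the Chapman–Robbins inequality [20]. The fractional power in Lemma 2 follows Lamperti's approach to recurrence [21]. A concave Lyapunov function with a jump at coupling, as in Lemma 3, is used in [22]. The weighted distortion bound in Appendix D is related to the mismatch estimates of [18].

## 3 Preliminaries: signal propagation at finite width

### 3.1 The correlation chain

Consider the network

$$h^{(0)}(x)=x,\qquad h^{(l)}(x)=\phi_l\big(W^{(l)}h^{(l-1)}(x)\big),\quad l=1,\dots,L,$$

with hidden widths $n_1=\dots=n_L=n$ and independent weights $W^{(l)}_{ij}\sim\mathcal N(0,\sigma_l^2/n_{l-1})$, where $\sigma_l>0$. The activations belong to the class $\mathcal A_N$ of odd Borel functions that take at most $N\ge2$ values on $\mathbb R\setminus\{0\}$. Up to their values at the jumps, the staircases behind the law $N^{1.82}$ lie in $\mathcal A_N$.

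Fix inputs with $\|x\|^2=\|\tilde x\|^2=n_0$. Put $Q_l=\sigma_{l+1}^2\|h^{(l)}(x)\|^2/n_l$, where $\sigma_{L+1}$ is the scale of a readout layer, and define $\tilde Q_l$ likewise. Let $C_l$ be the cosine of the angle between $h^{(l)}(x)$ and $h^{(l)}(\tilde x)$, with $C_l=0$ if either vector vanishes.

Let $\gamma_\rho$ be the law of $(g,\tilde g)\in\mathbb R^n\times\mathbb R^n$ when the pairs $(g_i,\tilde g_i)$ are independent standard Gaussian pairs with correlation $\rho$. Write $\mathbb E_\rho$ for its expectation. Given the history $\mathcal F_l$ of the first $l$ layers, the next pair of hidden states is distributed exactly as

$$\Big(\phi_{l+1}\big(\sqrt{Q_l}\,g\big),\ \phi_{l+1}\big(\sqrt{\tilde Q_l}\,\tilde g\big)\Big),\qquad (g,\tilde g)\sim\gamma_{C_l}.\tag{1}$$

In [1, 3], the signal is considered lost once the hidden states no longer reveal the correlation of the inputs. We make this precise as follows. For $c\in(0,1)$, let $\Delta_L$ be the total variation distance between the laws of $\big(h^{(L)}(x),h^{(L)}(\tilde x)\big)$ under $C_0=c$ and under $C_0=-c$. An observer who sees these two vectors, but not the weights, can guess the sign of $C_0$ with probability $(1+\Delta_L)/2$ and no better. Adding layers cannot increase $\Delta_L$. Define

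$$L_{\max}(N,n,c)=\sup\big\{L\ge 0:\ \Delta_L\ge\tfrac12\text{ for some }\phi_l\in\mathcal A_N,\ \sigma_l>0\big\}.$$

### 3.2 The infinite width baseline

Let $z\sim\mathcal N(0,1)$, and let $D_N$ be the minimum of $\mathbb E(z-\phi(z))^2$ over functions with at most $N$ values. We use the following classical facts [15, 16].

- The minimizer $\phi^*_N$, called the Lloyd–Max quantizer, is unique up to null sets. It can therefore be taken odd.
- It maps almost every point to its nearest level, and $\mathbb E[z\mid\phi_N^*(z)]=\phi_N^*(z)$.
- We have $D_2=1-2/\pi$ and $N^2D_N\to\sqrt3\pi/2$ (the Panter–Dite formula).

Set

$$\chi_N=1-D_N,\qquad \xi_N=-\frac1{\log\chi_N}\sim\frac{2N^2}{\sqrt3\pi}.$$

For $\phi\in\mathcal A_N$, the variable $\mathbb E[z\mid\phi(z)]$ takes at most $N$ values, so

$$\mathbb E\big(\mathbb E[z\mid\phi(z)]^2\big)\le\chi_N.\tag{2}$$

With the fixed point variance scaled to $1$, the slope of the mean field correlation map at zero is $(\mathbb E z\phi(z))^2/\mathbb E\phi(z)^2$. By (2) and Cauchy–Schwarz it is at most $\chi_N$, with equality for $\phi_N^*$. Thus classical theory already identifies $\xi_N$ as the best mean field depth scale in $\mathcal A_N$. We take this as our starting point.

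## 4 Finite width theory of signal propagation with quantized activations

### 4.1 Warm-up: sign activations

For sign activations, $nC_{l+1}$ is a sum of $n$ conditionally independent signs with mean $\frac2\pi\arcsin C_l$. Near zero this suggests the approximation $C_{l+1}\approx\chi C_l+z_l/\sqrt n$, with $\chi=2/\pi$ and independent standard Gaussians $z_l$. After $L$ layers the signal is $c\chi^L$, and the noise has variance $(1-\chi^{2L})/(n(1-\chi^2))$. For $\chi=\chi_N$, the two are comparable at depth about $\Lambda_N(nc^2)$, where

$$\Lambda_N(s)=\frac{\xi_N}{2}\log\Big(1+\frac{s}{\xi_N}\Big).$$

This argument is only a heuristic. For general activations the norms fluctuate, so the slope changes from layer to layer. A few neurons may carry most of the norm, so the noise need not be Gaussian. Moreover, a test may use more than the size and sign of $C_L$.

### 4.2 General quantized activations

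The *Lloyd–Max network* has $\phi_l=\phi_N^*$ for all $l$, with $\sigma_1^2=1$ and $\sigma_l^2=1/\chi_N$ for $l\ge2$.

**Theorem 1.** *For every $\varepsilon\in(0,\frac12)$ there is $A\ge1$, depending only on $\varepsilon$, such that the following hold for all $N\ge2$, $n\ge1$ and $c\in(0,1)$.*

*(a) If $L\le\Lambda_N(nc^2/A)$, the Lloyd–Max network has $\Delta_L\ge1-\varepsilon$. The sign of $C_L$ is a test that achieves this.*

*(b) Suppose that $c\le1-\varepsilon$ and $\min(c^2,\xi_N/n)\le1/A$. If $L\ge\Lambda_N(Anc^2)$, then $\Delta_L\le\varepsilon$ for all $\phi_1,\dots,\phi_L\in\mathcal A_N$ and all $\sigma_1,\dots,\sigma_L>0$.*

Proof: See Appendix C for (b) and Appendix D for (a).

Some side condition is needed in (b), since a sign network of width one has $\Delta_L=\frac2\pi\arcsin c$ for all $L\ge1$.

**Corollary 1.** *(i) There are absolute constants $c_0,A>0$ such that for all $N\ge2$, $n\ge1$ and $c\le c_0$,*

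$$\lfloor\Lambda_N(nc^2/A)\rfloor\le L_{\max}\le\Lambda_N(Anc^2).$$

*In particular, $L_{\max}\asymp N^2\log(1+nc^2/N^2)$ once $nc^2$ exceeds an absolute constant.*

*(ii) For every $c\in(0,1)$ there is $K_c$ such that, whenever $n\ge K_cN^2$,*

$$\Big|L_{\max}-\frac{\xi_N}2\log\frac n{\xi_N}\Big|\le K_c\,\xi_N.$$

Proof: See Appendix E.

The upper bound rests on two estimates for a single layer. They require no assumption on the tails or the monotonicity of the activation. For $\phi,\tilde\phi\in\mathcal A_N$ put

$$q(g)=\frac{\phi(g)}{\|\phi(g)\|},\qquad \tilde q(\tilde g)=\frac{\tilde\phi(\tilde g)}{\|\tilde\phi(\tilde g)\|},\qquad R=\langle q(g),\tilde q(\tilde g)\rangle,$$

with $0/0=0$. The class $\mathcal A_N$ is closed under rescaling of the argument. By (1), the conditional law of $C_{l+1}$ is therefore that of some such $R$ under $\gamma_{C_l}$, whatever the norms may be.

**Lemma 1.** *Write $\chi=\chi_N$.*

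*(i) For all $\rho\in[-1,1]$, we have $\mathbb E_\rho R^2\le\rho^2+1/n$.*

*(ii) For $|\rho|\le\frac12$, we have $\mathbb E_\rho R^2\le\chi^2\rho^2+(1-\chi^2)\rho^4+K/n$, where $K$ is absolute.*

*(iii) For even $m\ge2$ and $0<b\le|\rho|\le1-b$, we have $\mathbb E_\rho R^m\le\rho^m\big(1-b(1-\chi)\big)+K_{m,b}/n$.*

Proof: See Appendix A.

Lemma 1 brings the correlation down to the noise level. To erase its sign, we also need the noise to carry it close to zero. The next lemma provides this.

**Lemma 2.** *There are absolute constants $y_*\ge1$ and $\rho_*\in(0,\frac12)$ such that, if $y=n\rho^2\ge y_*$ and $|\rho|\le\rho_*$, then*

$$\mathbb E_\rho\,(nR^2)^{1/4}\le y^{1/4}-\tfrac1{40}\,y^{-3/4}.$$

Proof: See Appendix B.

### 4.3 Asymmetric activations

Oddness cannot be dropped from Theorem 1(b). Without it, the norms of the hidden states can store information about the sign for exponentially many layers.

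**Proposition 1.** *Let $\phi_l(u)=\mathbf 1\{u>2\}$, $\sigma_1^2=1$, and $\sigma_l^2=1/\mathbb P(z>2)$ for $l\ge2$. There is $a>0$ with the following property. For every $c\in(0,1)$ there is $\eta>0$ such that $\Delta_L\ge\eta$ for all large $n$ and all $L\le e^{an}$.*

Proof: See Appendix F.

## 5 Consequences for the choice of activation and precision

The numerical results in [1] suggested that uneven staircases do no better than evenly spaced ones. For large $N$ this is not the case.

**Corollary 2.** *There is an absolute constant $K$ such that, for odd staircases with $N-1$ evenly spaced jumps, Theorem 1(b) holds with $\xi_N$ replaced throughout by $KN^2/\log N$.*

For fixed $c$ and $n\ge N^3$, these staircases therefore fall short of $L_{\max}$ by a factor of order at least $\log N$. This reflects the known order $\log N/N^2$ of the distortion of uniform Gaussian quantizers [17].

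**Corollary 3.** *Fix $c\le c_0$. As $B\to\infty$, the maximum of $L_{\max}(N,n,c)$ subject to $n\log_2N\le B$ is of order $B/\log B$. This order is attained with $\frac12\log_2B+O(1)$ bits per neuron.*

By comparison, any fixed number of bits per neuron gives a depth of order only $\log B$. Both corollaries are proved in Appendix E.

## 6 Discussion

The maximal depth is not a power of $N$ alone. In wide networks it is the depth scale $\xi_N$ multiplied by about $\frac12\log(n/\xi_N)$. At fixed width and weak correlation, it saturates at order $nc^2$ once $N^2$ exceeds $nc^2$.

Three limitations remain. Theorem 1(b) does not cover strongly correlated inputs when $n=O(N^2)$. We do not treat biases, and Proposition 1 shows that an extension to asymmetric networks must control the norms. Finally, we do not analyze gradient descent, so the link between signal propagation and trainability still rests on experiments such as those in [1, 3].

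# Appendix

We write $\chi,\xi,D$ for $\chi_N,\xi_N,D_N$. The letter $K$ denotes absolute constants that may change from line to line. Since $\chi\ge2/\pi$,

$$\xi\ge2,\qquad \frac1{2\xi}\le1-\chi\le\frac1\xi\le1-\chi^2.\tag{3}$$

## A Proof of Lemma 1

Let $f$ be a square integrable function of $g\sim\mathcal N(0,I_n)$ with values in a Euclidean space. Write $f_k$ for its Hermite component of degree $k$, and put $S_t(f)=\sum_kt^k\|f_k\|_2^2$. We have $R^m=\langle q^{\otimes m},\tilde q^{\otimes m}\rangle$, so Mehler's formula and Cauchy–Schwarz give

$$\mathbb E_\rho R^m\le\sqrt{S_t(q^{\otimes m})\,S_t(\tilde q^{\otimes m})},\qquad t=|\rho|.$$

It suffices to bound $S_t(q^{\otimes m})$. Note that $\|q\|\le1$ pointwise, and that $q$ commutes with permutations and sign changes of the coordinates.

**Part (i).** The function $q\otimes q$ is even. Its mean is $(\mathbb E\|q\|^2/n)I_n$, which has squared norm at most $1/n$. Hence $S_t(q\otimes q)\le1/n+t^2$.

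For the other parts, write $q^{\otimes m}=U+V$. Here $U$ keeps the entries whose $m$ indices are distinct, and $V$ keeps the rest. Then $S_t(q^{\otimes m})=S_t(U)+S_t(V)$ and $\|U\|_2^2+\|V\|_2^2\le1$. Put

$$\beta=t^m\big(\chi^m+(1-\chi^m)t^2\big).$$

**Distinct indices.** An entry $f=q_{i_1}\cdots q_{i_m}$ of $U$ is odd in each of $g_{i_1},\dots,g_{i_m}$ and even in the other coordinates. Its only Hermite term of degree below $m+2$ is therefore a multiple of $g_{i_1}\cdots g_{i_m}$.

Let $\bar g_i=\mathbb E[g_i\mid\phi(g_i)]$. Since $f$ is a function of $\phi(g)$, independence and (2) give

$$\big(\mathbb E f g_{i_1}\cdots g_{i_m}\big)^2=\big(\mathbb E f\bar g_{i_1}\cdots\bar g_{i_m}\big)^2\le\chi^m\|f\|_2^2.$$

Summing over the entries gives $S_t(U)\le\beta\|U\|_2^2$.

**Repeated indices.** For scalar $f$ and $s\in(0,1)$, Nelson's inequality [19] states that $S_s(f)\le\|f\|_{1+s}^2$. By Hölder's and Young's inequalities, for every $\theta>0$,

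$$S_s(f)\le\theta\|f\|_2^2+K_{s,\theta}\|f\|_1^2.$$

Group the entries of $V$ by the partition of $\{1,\dots,m\}$ that records which indices are equal. A partition with $j\le n$ blocks has $(n)_j=n(n-1)\cdots(n-j+1)\ge(n/j)^j$ entries, and they are identically distributed.

At most $j-1$ blocks are singletons. Also $\sum_i|q_i|\le\sqrt n$, and $\sum_i|q_i|^k\le1$ for $k\ge2$. So the absolute values of these entries sum to at most $n^{(j-1)/2}$ pointwise. Their squared $L^1$ norms thus sum to at most $n^{j-1}/(n)_j\le j^j/n$. Summing over partitions,

$$S_s(V)\le\theta\|V\|_2^2+K_{m,s,\theta}/n.\tag{4}$$

**Part (ii).** Let $m=2$ and $t\le\frac12$. Since $V$ is even, $S_t(V)\le1/n+4t^2S_{1/2}(V)$. Apply (4) with $\theta=1/10$. Since $4\theta\le\chi^2$, we get $S_t(V)\le\beta\|V\|_2^2+K/n$. Hence $S_t(q\otimes q)\le\beta+K/n$.

**Part (iii).** Apply (4) with $s=1-b\ge t$ and $\theta=(b/2)^m\le\beta$. This gives $S_t(q^{\otimes m})\le\beta+K_{m,b}/n$. Finally,

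$$\beta=t^m\big(1-(1-\chi^m)(1-t^2)\big)\le t^m\big(1-b(1-\chi)\big).\qquad\blacksquare$$

## B Proof of Lemma 2

The idea is that Lemma 1(i) also holds at a slightly smaller correlation. This forces $R^2$ either to decrease on average or to fluctuate.

Let $X=nR^2/y-1\ge-1$ and $G(u)=u-4\big((1+u)^{1/4}-1\big)$. Then

$$\mathbb E_\rho(nR^2)^{1/4}=y^{1/4}\Big(1+\tfrac14\big(\mathbb E_\rho X-\mathbb E_\rho G(X)\big)\Big).$$

Suppose the claim fails, so that $\mathbb E_\rho X-\mathbb E_\rho G(X)>-0.1/y$. We have $G\ge0$, and Lemma 1(i) gives $\mathbb E_\rho X\le1/y$. Therefore

$$\mathbb E_\rho G(X)\le1.1/y,\qquad\mathbb E_\rho X\ge-0.1/y.$$

The function $G$ is convex, with $G(0)=G'(0)=0$. For $-1<u\le\frac1{20}$ it satisfies $G''(u)=\frac34(1+u)^{-7/4}\ge\frac23$. With $\bar X=\min(X,\frac1{20})$, it follows that $\bar X^2\le3G(X)$ and $X-\bar X\le60\,G(X)$. Hence

$$\mathbb E_\rho\bar X^2\le3.3/y,\qquad\mathbb E_\rho\bar X\ge-67/y.\tag{5}$$

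Move $\rho$ toward zero by $1/(4\sqrt n)$ and call the result $\rho_1$. Applying Lemma 1(i) at $\rho_1$, with the same function $X$,

$$\mathbb E_{\rho_1}\bar X\le\frac{(\sqrt y-\frac14)^2+1}{y}-1\le-\frac1{2\sqrt y}+\frac2y.\tag{6}$$

Let $J=d\gamma_{\rho_1}/d\gamma_\rho$. Under $\gamma_\rho$, the coordinates $(g_i\pm\tilde g_i)/\sqrt2$ are independent with variances $1\pm\rho$. A Gaussian integral gives

$$\mathbb E_\rho(J-1)^2=\prod_\pm\Big(1-\frac1{16n(1\pm\rho)^2}\Big)^{-n/2}-1.$$

This tends to $e^{1/16}-1<0.065$ as $(n,\rho)\to(\infty,0)$. Since $n\ge y_*$, it is at most $0.07$ when $y_*$ is large and $\rho_*$ is small. Now (5), (6) and Cauchy–Schwarz give

$$\frac1{2\sqrt y}-\frac{69}y\le\mathbb E_\rho\big[\bar X(1-J)\big]\le\sqrt{\frac{3.3\cdot0.07}{y}}<\frac{0.49}{\sqrt y}.$$

This is impossible for $y\ge y_*$ if $y_*$ is large enough. $\blacksquare$

## C Proof of Theorem 1(b)

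The network is an odd map. So the law of the hidden states under $C_0=-c$ is the image of their law under $C_0=c$ by $(h,\tilde h)\mapsto(h,-\tilde h)$. Consequently $\Delta_L$ is the supremum of $\mathbb EF$ under $C_0=c$, over all

$$F=f\big(h^{(L)}(x),h^{(L)}(\tilde x)\big),\qquad |f|\le1,\qquad f(h,-\tilde h)=-f(h,\tilde h).$$

Fix such an $F$, and generate the layers by (1).

The Hellinger affinity of $\gamma_\rho$ and $\gamma_{-\rho}$ is $(1-\rho^2)^{n/2}$. Le Cam's inequalities then bound the mass of their minimum and their total variation distance:

$$|\gamma_\rho\wedge\gamma_{-\rho}|\ge\tfrac12(1-\rho^2)^n,\qquad d_{\rm TV}(\gamma_\rho,\gamma_{-\rho})\le\sqrt{1-(1-\rho^2)^n}\le\sqrt{n\rho^2}.\tag{7}$$

### C.1 Erasing the sign

**Lemma 3.** *For $0\le l<L$,*

$$\big|\mathbb E[F\mid\mathcal F_l]\big|\le K\Big(\frac{1+nC_l^2}{\min(L-l,n)}\Big)^{1/4}.$$

*Proof.* All probabilities are conditional on $\mathcal F_l$. For $k\ge l$, let $\nu_k=\gamma_{C_k}\wedge\gamma_{-C_k}$. In the step from $k$ to $k+1$, after drawing $(g,\tilde g)$, mark the chain as *killed* with probability $\frac{d\nu_k}{d\gamma_{C_k}}(g,\tilde g)$. The mark uses fresh randomness, is added to the history, and does not affect the hidden states.

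Given the first $k$ layers, $\mathbb E[F\mid\mathcal F_{k+1}]$ is a function of $(g,\tilde g)$ that is odd in $\tilde g$. The measure $\nu_k$ is invariant under $\tilde g\mapsto-\tilde g$. So the event of being first killed at this step contributes zero to the mean of $F$. Hence $|\mathbb E[F\mid\mathcal F_l]|$ is at most the probability of being alive at time $L$.

Put $Y_k=nC_k^2$ and $r=\min(L-l,\rho_*^2n)$. We may assume $r\ge1$, since otherwise the claim holds with a large $K$. Let

$$p=\tfrac12e^{-2y_*},\qquad a=\big(1+(y_*+1)^{1/4}\big)/p.$$

Set $U_k=a+Y_k^{1/4}$ while the chain is alive, and $U_k=0$ afterwards. Let $\tau$ be the first $k\ge l$ at which the chain has been killed, or $Y_k>r$, or $k=L$. For $l\le k<\tau$ we have $|C_k|\le\rho_*$, and there are two cases.

- If $Y_k\ge y_*$, Lemma 2 gives $\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-\frac1{40}r^{-3/4}$.
- If $Y_k<y_*$, the killing probability is at least $p$ by (7). Lemma 1(i) and Jensen's inequality give $\mathbb E[U_{k+1}\mid\mathcal F_k]\le a(1-p)+(y_*+1)^{1/4}\le U_k-1$.

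Optional stopping yields $\mathbb EU_\tau+\frac1{40}r^{-3/4}\,\mathbb E(\tau-l)\le U_l$. A chain that is alive at time $L$ has $U_\tau>r^{1/4}$ or $\tau=L$. By Markov's inequality, this has probability at most

$$U_l\Big(r^{-1/4}+\frac{40\,r^{3/4}}{L-l}\Big)\le41\,U_l\,r^{-1/4}.\qquad\blacksquare$$

### C.2 Reaching the noise level

**Lemma 4.** *Let $0<b\le\frac12$, $nb^2\ge\xi$ and $t>0$. Suppose that $L-l\ge\frac\xi2\log(nb^2/\xi)+t$. Then, on the event $|C_l|\le b$,*

$$\big|\mathbb E[F\mid\mathcal F_l]\big|\le Kb^2+K\Big(\frac{\xi}{\min(t,n)}\Big)^{1/4}.$$

*Proof.* Condition on $\mathcal F_l$. Let $k=\lfloor\frac\xi2\log(nb^2/\xi)\rfloor$, so that $\xi\le nb^2\chi^{2k}\le3\xi$. Put $Z_j=\chi^{-2j}C_{l+j}^2$, and let $\tau$ be the first $j$ with $Z_j>\frac14$. For $j<\min(\tau,k)$, Lemma 1(ii) gives

$$\mathbb E[Z_{j+1}\mid\mathcal F_{l+j}]\le Z_j\Big(1+\tfrac14(\chi^{-2}-1)\chi^{2j}\Big)+\frac{K\chi^{-2j-2}}n.$$

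The terms $\frac14(\chi^{-2}-1)\chi^{2j}$ sum to at most $\frac14\chi^{-2}\le1$. By (3), $\sum_{j<k}\chi^{-2j-2}\le\xi\chi^{-2k}\le nb^2$. Therefore $\mathbb EZ_{k\wedge\tau}\le Kb^2$. It follows that

$$\mathbb P(\tau\le k)\le Kb^2,\qquad\mathbb E\big[nC_{l+k}^2;\ \tau>k\big]\le Knb^2\chi^{2k}\le K\xi.$$

On $\{\tau\le k\}$ use $|F|\le1$. On $\{\tau>k\}$ apply Lemma 3 at time $l+k$, followed by Jensen's inequality. $\blacksquare$

### C.3 Conclusion

Each lower bound imposed on $A$ below depends only on $\varepsilon$.

**Case 1: $nc^2\le\varepsilon^2$.** Since $L\ge1$, (7) gives $\Delta_L\le d_{\rm TV}(\gamma_c,\gamma_{-c})\le\varepsilon$.

**Case 2: $\varepsilon^2<nc^2\le\xi$.** The hypothesis gives $c^2\le1/A$. Concavity of the logarithm gives $L\ge\frac12nc^2\log(1+A)$. Therefore

$$\frac{1+nc^2}{\min(L,n)}\le\frac2{\varepsilon^2}\max\Big(\frac2{\log(1+A)},\frac1A\Big).$$

For large $A$, Lemma 3 with $l=0$ gives $|\mathbb EF|\le\varepsilon$.

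**Case 3: $nc^2>\xi$.** The hypothesis gives $n\ge A\xi$, and we have

$$L\ge\tfrac\xi2\log(nc^2/\xi)+\tfrac\xi2\log A.$$

Fix $b\in(0,\varepsilon/2]$ so that the term $Kb^2$ in Lemma 4 is at most $\varepsilon/3$. If $c\le b$, apply Lemma 4 with $l=0$, with $t=\frac\xi2\log A$, and with $c$ in place of $b$. This proves the claim for large $A$.

Now suppose $c>b$. Fix an even $m$ with $\big(\frac{1-\varepsilon}{1-b}\big)^m\le\varepsilon/6$. Let $\tau$ be the first $l$ with $|C_l|\notin[b,1-b]$ or $l=L$. For large $A$, Lemma 1(iii) and (3) give

$$\mathbb E[C_{l+1}^m\mid\mathcal F_l]\le C_l^m-\frac{b^{m+1}}{4\xi}\qquad\text{for }l<\tau.$$

By optional stopping, $\mathbb P(|C_\tau|>1-b)\le\varepsilon/6$ and $\mathbb E\tau\le4\xi b^{-m-1}$.

Put $T=24\,b^{-m-1}/\varepsilon$, and take $A$ with $\frac12\log A>T$. With probability at least $1-\varepsilon/3$, we have $\tau\le T\xi<L$ and $|C_\tau|<b$. If $A\ge b^{-2}$, then $nb^2\ge\xi$. So Lemma 4 applies at each such value of $\tau$, with $t=(\frac12\log A-T)\xi$. Thus

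$$|\mathbb EF|\le\frac{2\varepsilon}3+K\min\big(\tfrac12\log A-T,\ A\big)^{-1/4},$$

which is at most $\varepsilon$ for large $A$. $\blacksquare$

## D Proof of Theorem 1(a)

Write $\phi=\phi^*_N$. We first show that a small change of variance perturbs the mean field maps by an amount proportional to $D$.

**Lemma 5.** *There is an absolute $K_1\ge3$ with the following property. Let $0<\delta\le\frac1{10}$. Let $(X,\tilde X)$ be centered Gaussian, with variances $Q,\tilde Q\in[1-\delta,1+\delta]$ and covariance $p$. Put $V(Q)=\mathbb E\phi(X)^2/\chi$ and $M(p)=\mathbb E\phi(X)\phi(\tilde X)/\chi$. Then $\mathbb E\phi(X)^4\le K_1$, the function $M$ is nondecreasing, and*

$$|V(Q)-1|\le(1+K_1D\delta)\,|Q-1|,\qquad M(p)\ge\chi p\,\big(1-K_1D(\delta+p^2)\big)\quad\text{for }p\ge0.$$

*Proof.* **Growth.** A cell of $\phi$ with $0$ in its interior has level $0$. If $u>0$ lies in a cell with left endpoint $a\ge0$, the centroid property and the Mills ratio bound give $\phi(u)^2\le\mathbb E[z^2\mid z>a]\le a^2+2$. By symmetry,

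$$\phi(u)^2\le u^2+2.\tag{8}$$

This bounds the fourth moment.

**Moments of the error.** Let $r(u)=u-\phi(u)$. Almost everywhere, $r^2$ equals the squared distance to the set of levels, which is locally Lipschitz with derivative $2r$. Gaussian integration by parts and the centroid property give

$$\mathbb E\big[r^2\,(zv(z)-v'(z))\big]=2\,\mathbb E\big[r\,v(z)\big]=2\,\mathbb E\big[r\,(v(z)-v(\phi))\big],\tag{9}$$

where $r=r(z)$, $\phi=\phi(z)$, and $v$ is any of the three functions below.

For $v(u)=u$, we get $\mathbb Er^2z^2=3D$.

For $v(u)=u^3$, using $z\phi\ge0$, we get $\mathbb Er^2z^4=9D+2\,\mathbb Er^2(z^2+z\phi+\phi^2)\ge15D$.

Finally take $v(u)=uw(u)$, with $w(u)=e^{u^2/10}$. Then $v'(u)=(1+u^2/5)w(u)$. By (8), $v'$ is at most $e^{1/5}(1.4+z^2/5)w(z)$ between $z$ and $\phi(z)$. So (9) gives

$$\mathbb E r^2wz^2\le\mathbb E\,r^2w\,(4.5+0.7z^2),$$

that is, $\mathbb Er^2wz^2\le15\,\mathbb Er^2w$. By Markov's inequality, at least half of $\mathbb Er^2w$ comes from $\{z^2\le30\}$. Hence

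$$\mathbb E\,r^2e^{z^2/10}\le2e^3D.\tag{10}$$

**Dependence on the variance.** Let $d(Q)=\mathbb E\,r(\sqrt Qz)^2$. For $|Q-1|\le\frac1{10}$, the $\mathcal N(0,Q)$ density and its first three derivatives in $Q$ are bounded by $Kw$ times the standard density. By (10), $|d^{(j)}(Q)|\le KD$ for $0\le j\le3$. Differentiating the density at $Q=1$,

$$d'(1)=\tfrac12\mathbb Er^2(z^2-1)=D,\qquad d''(1)=\tfrac14\mathbb Er^2(z^4-6z^2+3)\ge0.$$

Differentiating $r(\sqrt Qz)^2$ instead gives $\mathbb E\,Xr(X)=Qd'(Q)$. Therefore

$$\chi V(Q)=Q-2Qd'(Q)+d(Q).$$

It follows that $V(1)=1$, $V'(1)=1-2d''(1)/\chi\le1$ and $|V''|\le KD$. Also $V'\ge0$, because $|\phi(u)|$ is nondecreasing in $|u|$. This proves the bound on $V$.

**The covariance.** Write $\phi(X)=\alpha(Q)X+E$, where $\alpha(Q)=1-d'(Q)$. Then $|\alpha(Q)-\chi|\le KD\delta$. The remainder $E$ is odd in $X$ and orthogonal to $X$, and $\mathbb EE^2\le d(Q)\le KD$. Its Hermite expansion thus starts in degree at least three. The same holds for $\tilde X$, so Mehler's formula gives

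$$\chi M(p)\ge\alpha(Q)\alpha(\tilde Q)\,p-KDp^3.$$

This proves the bound on $M$. Monotonicity of $M$ follows from Slepian's inequality, applied to each pair of upward jumps of $\phi$. $\blacksquare$

We now follow the Lloyd–Max network from $Q_0=\tilde Q_0=1$ and $C_0=c$. Let $P_l=\sqrt{Q_l\tilde Q_l}\,C_l$. Given $\mathcal F_l$, each of $Q_{l+1}$, $\tilde Q_{l+1}$ and $P_{l+1}$ is an average of $n$ independent terms. Their means are $V(Q_l)$, $V(\tilde Q_l)$ and $M_l(P_l)$, where $M_l$ is the map $M$ for the variances $Q_l,\tilde Q_l$. Their conditional variances are at most $K/n$ whenever Lemma 5 applies.

**The norms stay close to one.** Set $\delta=1/\big(4K_1(1+L/\xi)\big)$, so that $K_1D\delta L\le\frac14$. Let $\tau$ be the first $l$ at which $Q_l$ or $\tilde Q_l$ leaves $[1-\delta,1+\delta]$. Lemma 5 gives

$$\mathbb E(Q_{(l+1)\wedge\tau}-1)^2\le(1+K_1D\delta)^2\,\mathbb E(Q_{l\wedge\tau}-1)^2+K/n.$$

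So $\mathbb E(Q_{L\wedge\tau}-1)^2\le KL/n$, and likewise for $\tilde Q$. Using $s(1+s)^2\le e^{2s}-1$ with $s=L/\xi$,

$$\mathbb P(\tau\le L)\le\frac{KL}{n\delta^2}\le\frac{K\xi\,(e^{2L/\xi}-1)}n.\tag{11}$$

**The covariance stays positive.** Put $u=c/(4\sqrt{K_1})$ and

$$\lambda_l=\chi\big(1-K_1D(\delta+4u^2\chi^{2l})\big),\qquad\Pi_l=\lambda_0\cdots\lambda_{l-1}.$$

We have $\sum_{l<L}K_1D(\delta+4u^2\chi^{2l})\le\frac12$. Hence $\chi^l/2\le\Pi_l\le\chi^l$ for $l\le L$.

Let $\zeta_{l+1}=(P_{l+1}-M_l(P_l))\mathbf 1\{l<\tau\}$. Then $H_l=\sum_{j=1}^l\zeta_j/\Pi_j$ is a martingale. Doob's inequality and (3) give

$$\mathbb P\Big(\max_{l\le L}|H_l|>\frac u2\Big)\le\frac K{nc^2}\sum_{j=1}^L\chi^{-2j}\le\frac{K\xi\,(e^{2L/\xi}-1)}{nc^2}.\tag{12}$$

Suppose that neither event in (11) and (12) occurs, and put $p_l=\Pi_l(u+H_l)$. Then $0<p_l\le2u\chi^l$ and $P_0\ge p_0$. If $P_l\ge p_l$, Lemma 5 gives

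$$P_{l+1}=M_l(P_l)+\zeta_{l+1}\ge M_l(p_l)+\zeta_{l+1}\ge\lambda_lp_l+\zeta_{l+1}=p_{l+1}.$$

By induction, $C_L>0$.

For $L\le\Lambda_N(nc^2/A)$, the bounds (11) and (12) sum to at most $K/A$. Hence $\Delta_L\ge\mathbb E\,\mathrm{sign}(C_L)\ge1-2K/A$, which is at least $1-\varepsilon$ for large $A$. $\blacksquare$

## E Proofs of the corollaries

**Corollary 1.** For (i), apply Theorem 1 with $\varepsilon=\frac14$, and set $c_0=\min(\frac34,A^{-1/2})$. The order of magnitude follows from $\xi_N\asymp N^2$ and $\Lambda_N(As)\le A\Lambda_N(s)$. The bound $\Lambda_N(s)\ge\log(1+s/2)$ shows that the floor costs at most a factor of two when $nc^2$ is large.

For (ii), take $\varepsilon=\min(\frac14,1-c)$. If $n\ge A\xi_N$, both parts of Theorem 1 apply, and both thresholds equal $\frac{\xi_N}2\log(n/\xi_N)+O_c(\xi_N)$. $\blacksquare$

**Corollary 2.** Appendices A–C use the number of levels only through (2). They therefore hold with any $\chi\in[2/\pi,1)$ for which (2) is true of all rescalings of the activations. So it suffices to prove, for every spacing $s>0$ and an absolute $\kappa>0$, that

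$$\mathbb E\,\mathrm{Var}(z\mid\phi(z))\ge\kappa\,\frac{\log N}{N^2}.$$

Let $\varphi$ be the standard Gaussian density. An interval $I$ inside one cell contributes at least $|I|^3\min_I\varphi/12$ to the left side. Put $s_0=2\sqrt{\log N}/N\le1$.

If $s\le s_0$, the interval $[\sqrt{\log N},\sqrt{\log N}+1]$ lies in the last cell. It contributes at least $1/(12e\sqrt{2\pi}N)$.

If $s>s_0$, each cell that meets $[-1,1]$ intersects $[-2,2]$ in an interval of length at least $s_0$. These lengths sum to at least $2$, so the total contribution is at least $\varphi(2)s_0^2/6$. $\blacksquare$

**Corollary 3.** We use Corollary 1(i). If $N\ge B^{1/4}$, then $L_{\max}\le Anc^2/2=O(B/\log B)$. If $N<B^{1/4}$, then $L_{\max}=O(\sqrt B\log B)$. Conversely, take $N=\lceil\sqrt B\rceil$ and $n=\lfloor B/\log_2N\rfloor$. Then $n\le N^2$, so $L_{\max}\asymp nc^2$. $\blacksquare$

## F Proof of Proposition 1

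Let $p=\mathbb P(z>2)$ and $V(Q)=\mathbb P(\sqrt Qz>2)/p$. Given $\mathcal F_l$, the count $npQ_{l+1}$ is binomial with parameters $n$ and $pV(Q_l)$. The map $V$ is increasing, with $V(1)=1$ and $\lambda=V'(1)=\varphi(2)/p>2$. Choose $\delta\in(0,1)$ with $V'\ge2$ on $[1-\delta,1+\delta]$.

**The first layers record the correlation.** Let $\varrho(\rho)$ be the correlation of $\mathbf 1\{g_1>2\}$ and $\mathbf 1\{\tilde g_1>2\}$ under $\gamma_\rho$. It is strictly increasing in $\rho$. Put $\rho_0=C_0$ and $\rho_j=p+(1-p)\varrho(\rho_{j-1})$.

For fixed $j$, the state $(Q_j,\tilde Q_j,C_j)$ tends to $(1,1,\rho_j)$ in probability as $n\to\infty$. Applying the central limit theorem and the delta method one layer at a time, we get for fixed $k$

$$\sqrt n\,(Q_k-1,\ \tilde Q_k-1)\ \Rightarrow\ \sum_{j=1}^k\lambda^{k-j}(Z_j,\tilde Z_j).$$

The pairs $(Z_j,\tilde Z_j)$ are independent and centered Gaussian, with variances $(1-p)/p$ and correlation $\varrho(\rho_{j-1})$.

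The correlation of the limit is a weighted average of the $\varrho(\rho_{j-1})$, and the first weight is at least $1-\lambda^{-2}\ge\frac34$. Every term is increasing in $C_0$. Two centered Gaussians with correlation $\omega$ have equal signs with probability $\frac12+\frac1\pi\arcsin\omega$. Hence the limiting probabilities that $Q_k-1$ and $\tilde Q_k-1$ have equal signs, under $C_0=c$ and under $C_0=-c$, differ by at least

$$2\eta:=\frac3{4\pi}\big(\varrho(c)-\varrho(-c)\big)>0,$$

uniformly in $k$.

**The later layers preserve the record.** Suppose that $\pm(Q_l-1)\ge s$, with $0<s\le\delta$. By Hoeffding's inequality, $\pm(Q_{l+1}-1)\ge\frac32s$ except with probability $e^{-np^2s^2/2}$. Thus, if $|Q_k-1|\ge T/\sqrt n$, the sign of $Q_l-1$ is constant for $k\le l\le L$ except with probability

$$\sum_{j\ge0}e^{-p^2T^2(9/4)^j/2}+Le^{-np^2\delta^2/2}.$$

Take $a=p^2\delta^2/4$ and $L=\lfloor e^{an}\rfloor$. First choose $T$ so that the sum is at most $\eta/20$. The limiting variance of $\sqrt n(Q_k-1)$ tends to infinity with $k$. So we can next choose $k$ with $\mathbb P(|Q_k-1|<T/\sqrt n)\le\eta/20$ for large $n$.

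The same bounds hold for $\tilde Q$. For large $n$, under either hypothesis, the two signs at layer $L$ therefore equal those at layer $k$ except with probability $\eta/4$. These signs are functions of the last hidden states, so $\Delta_L\ge\eta$. The bound for smaller depths follows by monotonicity. $\blacksquare$
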